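# Equality and Inequality Constraints in Margins of Positive Discrete LWF Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain mixed graphs record the conditional independences that remain after marginalization in an LWF chain graph. We study how far this description can be improved for strictly positive discrete distributions, when the hidden variables have finite state spaces of unrestricted size. For every chain graph and every set of hidden nodes, we construct a smooth model, defined by nested Markov and log-linear constraints, that contains the margin. We then prove a matching lower bound on the dimension of the margin and show that no further polynomial equation holds on it. This extends a theorem of Evans from directed acyclic graphs to chain graphs. We also give a barrier for the remaining inequality constraints. For a chain graph with three observed nodes and one hidden leaf, the margin has convex slices that no semidefinite program of any size can describe. This can happen when both variables in the undirected part have at least three states, and never when one of them is binary.

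*Keywords:* chain graph, hidden variable, LWF Markov property, marginalization, nested Markov model, spectrahedral shadow.

## 1. Introduction

Chain graphs (CGs) with the Lauritzen–Wermuth–Frydenberg (LWF) interpretation [10, 12] combine directed and symmetric dependence in one model. When some variables are hidden, the independences among the others need not be those of any CG. Sadeghi [17] introduced chain mixed graphs (CMGs) to represent them, and gave an algorithm that generates the marginal CMG. Shpitser [21] gave another representation by segregated graphs. See [13, 22] for recent work on the resulting independence models.

A margin can satisfy constraints other than independences, and their study is left open in [17]. For discrete directed acyclic graphs (DAGs), the equality constraints are known. Evans [7] proved that they are exactly those of the nested Markov model [8, 14], which includes the Verma constraints. For CGs, Sherman and Shpitser [20] proved that a nested factorization holds when no hidden node belongs to, or is a parent of, a chain component with more than one node.

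This restriction excludes the situation that is particular to CGs. Its smallest instance is

$$G_0:\qquad l\rightarrow j - i\leftarrow m,\qquad m\text{ hidden}.$$

Here case 8 of Table 1 in [17] generates an arrow from $l$ to $i$, although the hidden node is a leaf. It does so however long the undirected path from $j$ to $i$ is. The new dependence enters only through a normalizing constant, so one might expect it to satisfy many equations.

We show that it satisfies none. As far as equations are concerned, the nodes of a chain component that are reached by hidden parents can depend arbitrarily on each other and on all parents of the component. Together with the theorem of Evans, this determines the equality constraints and the dimension of every margin of a positive discrete CG model with unrestricted finite hidden state spaces (Theorem 1). The proof continues the potentials to complex values and takes residues where the normalizing constant vanishes.

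The generated arrow is nevertheless restricted by inequalities, and these differ in kind from those of a DAG with one hidden root. For such a DAG the confounded part of the distribution ranges over a polytope, so that linear programming applies [1, 16]. For $G_0$, we show that even semidefinite programming fails for suitable finite state spaces (Theorem 2).

Section 2 gives definitions and the results on DAGs that we use. Section 3 generates a smooth model containing the margin, and Section 4 shows that it cannot be reduced by further equations. Section 5 deals with inequalities, and Section 6 compares the results with the CMG description. The longer proofs are in the Appendix.

## 2. Definitions for chain graphs and marginal models

### 2.1. Chain graphs

A *chain graph* $G$ has a finite node set $V$, lines and arrows, and no semi-directed cycle containing an arrow. Its *chain components* are the connected components of the graph formed by its lines. We order them so that arrows point from earlier to later components. For $A\subseteq V$, let $\mathrm{pa}(A)$ and $\mathrm{ne}(A)$ be the sets of nodes outside $A$ that are parents and neighbours, respectively, of nodes in $A$. Put $\mathrm{bd}(A)=\mathrm{pa}(A)\cup\mathrm{ne}(A)$.

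For a component $\tau$, let $\mathcal C_\tau$ consist of the sets $a\subseteq\tau\cup\mathrm{pa}(\tau)$ such that $a\cap\tau$ is non-empty and complete, and every node of $a\setminus\tau$ is a parent of every node of $a\cap\tau$. Give each node $v$ a finite state space $\mathcal X_v$. A strictly positive distribution has the LWF Markov property if and only if

$$p(x)=\prod_\tau\frac{\prod_{a\in\mathcal C_\tau}\psi_a(x_a)}{Z_\tau(x_{\mathrm{pa}(\tau)})},\qquad Z_\tau(x_{\mathrm{pa}(\tau)})=\sum_{x_\tau}\prod_{a\in\mathcal C_\tau}\psi_a(x_a),\tag{1}$$

for some positive *potentials* $\psi_a$; see [10, 11].

Let $M\subseteq V$ be the set of hidden nodes and put $O=V\setminus M$. The state spaces of nodes in $O$ are fixed, and each contains at least two states, labelled $0$ and $1$. The *marginal model* $\mathcal P(G;M)$ is the set of $O$-margins of the distributions (1), over all finite state spaces for the nodes in $M$. An *equality constraint* of a model is a polynomial in the probabilities that vanishes on the model.

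### 2.2. Conditional DAGs and the nested Markov model

A *kernel* $q(x\mid y)$ is a probability distribution in $x$ for each $y$. Consider a DAG $D$ with a set $S$ of observed random nodes, a set $R$ of *fixed* nodes without parents, and some hidden nodes. Assign to each non-fixed node a kernel given its parents, multiply these kernels, and sum out the hidden variables. We denote the set of resulting kernels $q(x_S\mid x_R)$ by $\mathcal Q(D)$. Hidden state spaces are unrestricted, and by Carathéodory's theorem they can be taken to be finite [15].

The *latent projection* of $D$ is a graph on $S\cup R$. It has an arrow $v\rightarrow w$ if $D$ has a directed path from $v$ to $w$ whose inner nodes are hidden. It has an arc $v\leftrightarrow w$ if some hidden node has such paths to both $v$ and $w$. Its *districts* are the subsets of $S$ that are connected components with respect to arcs.

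The *nested Markov model* is defined by recursively factorizing a kernel over districts and summing out childless random nodes; see Definition 3.1 of [7]. The districts occurring in this recursion are the *intrinsic sets*. For an intrinsic set $I$, let $\mathrm{head}(I)$ be its nodes with no child in $I$, and let $\mathrm{tail}(I)$ be the set of all parents of its nodes. Let $\mathcal Q_+^{\rm n}(D)$ be the set of strictly positive kernels in the nested model of the latent projection. We need only the following known facts.

**Proposition 1** ([6, 7, 8]).

1. *Every strictly positive member of $\mathcal Q(D)$ is in $\mathcal Q_+^{\rm n}(D)$. Every polynomial vanishing on $\mathcal Q(D)$ vanishes on $\mathcal Q_+^{\rm n}(D)$.*
2. *The set $\mathcal Q_+^{\rm n}(D)$ is a smooth manifold of dimension*
$$d(D)=\sum_{I\text{ intrinsic}}\ \prod_{v\in\mathrm{head}(I)}(|\mathcal X_v|-1)\prod_{v\in\mathrm{tail}(I)}|\mathcal X_v|.$$
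3. *If $A\subseteq S$ contains all random parents of its nodes in the projection, then the $A$-margin of $q\in\mathcal Q_+^{\rm n}(D)$ depends on $x_R$ only through the fixed parents of $A$.*

## 3. A smooth model containing the margin

The following algorithm separates the part of a CG that is affected by hidden parents from the part that is not.

**Algorithm 1** (Generating a conditional DAG $D$ and families $\Delta_\tau$ from $G$ and $M$).

1. For each component $\tau$, call the connected components of the subgraph induced by $\tau\cap M$ its *blocks*.
2. Let $S_\tau$ consist of the nodes of $\tau\cap O$ that have a hidden parent, or are neighbours of a block that has a hidden parent. Put $R_\tau=(\tau\cap O)\setminus S_\tau$ and $Y_\tau=\mathrm{pa}(\tau)\cap O$.
3. Let $\Delta_\tau$ consist of the members of $\mathcal C_\tau$ contained in $O$, and the sets $\mathrm{bd}(B)\cap O$ for the blocks $B$ of $\tau$.
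4. Give $D$ the random nodes $S=\bigcup_\tau S_\tau$, the fixed nodes $R=\bigcup_\tau R_\tau$, and one hidden node for each block.
5. Order each $S_\tau$ and draw an arrow from each of its nodes to every later one. Draw arrows from all of $\mathrm{pa}(\tau)$ to all of $S_\tau$, and from all of $\mathrm{bd}(B)$ to each block $B$. Here a node of $M$ is represented by its block.

The graph $D$ is acyclic, as is seen by listing $S_\tau$, $R_\tau$ and the blocks of $\tau$ for each component in turn.

For a positive function $\Psi_\tau=\prod_{a\in\Delta_\tau}\psi_a(x_a)$ and $y=x_{Y_\tau}$, define

$$W_y(x_{S_\tau})=\sum_{x_{R_\tau}}\Psi_\tau,\qquad r_\tau(x_{R_\tau}\mid x_{S_\tau},y)=\frac{\Psi_\tau}{W_y(x_{S_\tau})}.\tag{2}$$

Let $\mathcal R_\tau$ be the set of these log-linear kernels $r_\tau$, and put

$$\mathcal N(G;M)=\Big\{q(x_S\mid x_R)\prod_\tau r_\tau\ :\ q\in\mathcal Q_+^{\rm n}(D),\ r_\tau\in\mathcal R_\tau\Big\}.$$

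Let $\mathcal A_\tau$ be the family of sets that meet $R_\tau$ and are contained in a member of $\Delta_\tau$.

**Proposition 2.** *The set $\mathcal N(G;M)$ is a smooth manifold of probability distributions, of dimension*

$$d(G;M)=d(D)+\sum_\tau\sum_{A\in\mathcal A_\tau}\prod_{v\in A}(|\mathcal X_v|-1).$$

**Proposition 3.** *For every CG $G$ and every $M$, it holds that $\mathcal P(G;M)\subseteq\mathcal N(G;M)$.*

For example, add to $G_0$ the observed nodes $h,k$ and the arrows $i\rightarrow h\rightarrow k\leftarrow m$. Then $S=\{i,k\}$, and the projection of $D$ is $l\rightarrow i\leftrightarrow k\leftarrow h$. The members of $\mathcal N(G;M)$ have the form

$$p(x_l)\,q(x_i,x_k\mid x_l,x_h)\,r(x_j\mid x_i,x_l)\,p(x_h\mid x_i).$$

Here $r$ has no three-factor interaction, $\sum_{x_k}q$ does not depend on $x_h$, and $\sum_{x_i}q$ does not depend on $x_l$. The last condition is a Verma constraint. For binary variables the dimension is $1+8+3+2=14$.

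## 4. A matching lower bound for the margin

The DAG $D$ allows an arbitrary kernel for $S_\tau$ given $\mathrm{pa}(\tau)$, whereas $G$ may be very sparse. We close this gap with three lemmas. The first allows us to leave the set of probability distributions.

**Lemma 1.** *Take finite hidden state spaces and complex potentials for which no $Z_\tau(x_{\mathrm{pa}(\tau)})$ is zero. The array obtained by summing (1) over $x_M$ satisfies every equality constraint of $\mathcal P(G;M)$.*

*Proof.* Substitute the array in the constraint and clear denominators. The resulting polynomial in the entries of the potentials vanishes on the positive orthant, so it vanishes identically. ∎

Call a finite family $(W_y)$ of positive functions on $\mathcal X_A$ *indecomposable* if both of the following hold:

- (a) no $W_y$ has the form $f(x_{A'})g(x_{A\setminus A'})$ with $\varnothing\ne A'\subsetneq A$;
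- (b) $W_y$ and $W_{y'}$ are not proportional when $y\neq y'$.

**Lemma 2.** *If $S_\tau\ne\varnothing$, the family $(W_y)$ in (2) is indecomposable for a dense set of positive potentials.*

The next lemma is the main step. Let $A\neq\varnothing$ be a set of observed nodes, and let $E$ be a finite set of *ports* with a surjection $e\mapsto i(e)$ onto $A$. Each port supplies a one-node potential $\phi_e:\mathcal X_{i(e)}\to\mathbb C$. For $\phi=(\phi_e)_{e\in E}$ and $x\in\mathcal X_A$, put

$$w_y(x;\phi)=W_y(x)\prod_e\phi_e(x_{i(e)}),\qquad Z_y(\phi)=\sum_xw_y(x;\phi),\qquad K_y(x;\phi)=\frac{w_y(x;\phi)}{Z_y(\phi)}.$$

Suppose that port $e$ sees only its own input $u_e$, and mixes over potentials with complex weights. The lemma shows that the ports can imitate any joint dependence on $y$ and all the inputs.

**Lemma 3.** *Let $(W_y)$ be indecomposable. Let $k(x\mid y,u)$ be any kernel, where $u=(u_e)_{e\in E}$ ranges over a product of finite sets. There is a finite set $T$ and, for every small $\varepsilon>0$, there are potentials $\phi_e^{n,\varepsilon}$ and complex weights $\nu_e^\varepsilon(n\mid u_e)$, $n\in T$, with the following properties. For $t\in T^E$, write $\phi^\varepsilon(t)=(\phi_e^{t_e,\varepsilon})_{e\in E}$.*

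1. *$\sum_n\nu_e^\varepsilon(n\mid u_e)=1$ for all $e$ and $u_e$.*
2. *$Z_y(\phi^\varepsilon(t))\ne0$ for all $y$ and $t$.*
3. *For all $x,y,u$,*
$$\lim_{\varepsilon\to0}\ \sum_{t\in T^E}K_y(x;\phi^\varepsilon(t))\prod_e\nu_e^\varepsilon(t_e\mid u_e)=k(x\mid y,u).$$

The use of a vanishing parameter to isolate diagonal terms is in the spirit of border rank constructions [3]. Here those terms are selected by the poles of $K_y$. We can now state the main result.

**Theorem 1.** *For every CG $G$ and every set $M$ of hidden nodes, $\mathcal P(G;M)$ and $\mathcal N(G;M)$ have the same equality constraints. Moreover, $\mathcal P(G;M)$ contains a non-empty open subset of $\mathcal N(G;M)$, so its dimension is $d(G;M)$.*

**Corollary 1.** *For $C\subseteq O$ and a state $x_C$, the two models also have the same equality constraints after conditioning on $X_C=x_C$.*

*Proof.* Multiply a polynomial in the conditional probabilities by a power of $p(x_C)$, and apply Theorem 1. ∎

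A hidden leaf has no effect on the margin of a DAG. For CGs the effect can be exponential, even when the skeleton is a tree of maximum degree three.

**Corollary 2.** *Let all observed variables be binary.*

1. *Take a path $j_1-\cdots-j_n-i$ with observed parents $l_t\rightarrow j_t$, $1\le t\le n$. Adding one hidden leaf $m\rightarrow i$ raises the dimension from $4n+1$ to $4n+2^n$. To attain this dimension, $m$ needs more than $2^{n-1}$ states.*
2. *Give each node of an undirected path on $n$ nodes its own hidden parent. The margin has the full dimension $2^n-1$. To attain it, the numbers of states of the hidden nodes must sum to at least $2^{n-1}$.*

*Proof.* In the first graph, $S=\{i\}$ and $i$ has the $n$ fixed parents $l_t$, so $d(D)=2^n$. The families $\mathcal A_\tau$ have $4n$ members in total. If $m$ has $k$ states, the model has a rational parametrization with $4n+2k-1$ parameters.

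In the second graph, $D$ contains a complete DAG on $O$, so $\mathcal N(G;M)$ is saturated. Hidden nodes with $k_1,\dots,k_n$ states give $(n-1)+\sum_t(2k_t-1)$ parameters. ∎

## 5. Inequality constraints for a generated arrow

We return to $G_0$, and write $x,w,y$ for the states of $i,j,l$. The model $\mathcal N(G_0;\{m\})$ consists of the distributions $p(y)\,q(x\mid y)\,r(w\mid x,y)$ in which $p$ and $q$ are positive but otherwise arbitrary, and

$$r(w\mid x,y)=\frac{\psi(x,w)\chi(w,y)}{W_y(x)},\qquad W_y(x)=\sum_w\psi(x,w)\chi(w,y).$$

For such a kernel $r$, let the *slice* $C(r)$ be the closure of the set of $q$ for which $p\,q\,r\in\mathcal P(G_0;\{m\})$.

**Lemma 4.** *The slice $C(r)$ does not depend on $p$. It is the convex hull of the kernels*

$$q_\phi(x\mid y)=\frac{\phi(x)W_y(x)}{\langle\phi,W_y\rangle},\qquad \phi\ge0,\ \phi\ne0.$$

For example, let $i$ be binary and put $\rho_y=W_y(1)/W_y(0)$. Then $q\in C(r)$ if and only if $q(1\mid y)=f(\rho_y)$ for all $y$, where

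$$f(\rho)=\int_{[0,1]}\frac{t\rho}{t\rho+1-t}\,d\mu(t)$$

for some probability measure $\mu$. By Loewner's theorem [2], these $f$ are the operator monotone functions from $(0,\infty)$ to $[0,1]$. Similar moment conditions occur in the Rasch model [5].

A *spectrahedral shadow* is an affine image of a set $\{\xi:L(\xi)\succeq0\}$, where $L$ is an affine map into real symmetric matrices. These are the sets described by finite semidefinite programs with auxiliary variables, and they include all polytopes. We use the following form of an obstruction due to Scheiderer [19]; see also [9].

**Lemma 5.** *Let $C$ be a spectrahedral shadow, and let $s\mapsto q_s$ be a semialgebraic map from a non-empty open semialgebraic subset of $\mathbb R^2$ to $C$. There are an open disc $\Omega$ in the domain and a finite-dimensional space $\mathcal U$ of real analytic functions on $\Omega$ with the following property. For every affine $\ell$ that is non-negative on $C$, the function $\ell(q_s)$ is a sum of squares of members of $\mathcal U$.*

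**Theorem 2.** *For the graph $G_0$ the following hold.*

1. *If $i$ or $j$ is binary, every slice $C(r)$ is a spectrahedral shadow.*
2. *If $i$ and $j$ have at least three states and $l$ has at least $28$, some slice is not a spectrahedral shadow. With exactly $3$, $3$ and $28$ states, this holds for a non-empty open subset of the kernels $r$ above.*

The same failure occurs with nine binary observed variables. Replace $i$, $j$ and $l$ by complete undirected sets of two, two and five nodes, and replace each edge by all edges of its type between the corresponding sets. This gives the model of $G_0$ with $4$, $4$ and $32$ states.

## 6. Comparison with chain mixed graphs

In the positive discrete setting, Theorem 1 gives the exact limit to improving the marginal CMG by equations. One can impose the nested constraints of $D$ and the log-linear constraints of the $\Delta_\tau$, and nothing else. The arrows from $Y_\tau$ to $S_\tau$ include those generated across undirected paths in [17], and the theorem shows that they carry a full set of parameters.

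The log-linear constraints are familiar from undirected graphs, and they can be numerous. If every line of a complete graph on $n$ binary nodes is subdivided by a hidden node, the marginal CMG is complete, while $d(G;M)=n(n+1)/2$.

Theorem 2 limits the next step. The exact linear programs available for a DAG with one hidden root have no semidefinite counterpart for CGs in general, even if the program may depend arbitrarily on $r$. The theorem does not exclude approximate descriptions. We have not treated Gaussian variables or distributions with zeros.

## Appendix: proofs

*Proof of Proposition 2.* By part 3 of Proposition 1, each $q\in\mathcal Q_+^{\rm n}(D)$ is a product of kernels, one for each $S_\tau$ given the observed nodes of earlier components. Hence $p=q\prod_\tau r_\tau$ is a distribution, and $r_\tau$ is its conditional distribution for $R_\tau$ given $S_\tau$ and the earlier observed nodes. The map $(q,(r_\tau))\mapsto p$ therefore has a smooth left inverse on the positive simplex, so it is an embedding.

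Expand $\log\Psi_\tau=\sum_A\theta_A(x_A)$ over subsets of members of $\Delta_\tau$, where $\theta_A$ vanishes whenever a coordinate is $0$. Then

$$\log r_\tau(x_{R_\tau}\mid\cdot)-\log r_\tau(0\mid\cdot)=\sum_{A\in\mathcal A_\tau}\theta_A(x_A).$$

The free entries of these $\theta_A$ are thus smooth global coordinates on $\mathcal R_\tau$. Counting them gives the formula. ∎

*Proof of Proposition 3.* Consider the factor of (1) for $\tau$. A set $a\in\mathcal C_\tau$ that meets $\tau\cap M$ meets exactly one block $B$, and it lies in $B\cup\mathrm{bd}(B)$. Write the product of the potentials belonging to $B$ as

$$f_B(x_{\mathrm{bd}(B)})\,k_B(x_B\mid x_{\mathrm{bd}(B)}),$$

where $k_B$ is a kernel.

Now consider the functions $f_B$ and the potentials with $a\cap\tau\subseteq O$. Those whose sets of arguments lie in $O$ have a product of the form $\Psi_\tau$. Each of the others has a hidden parent of $\tau$ among its arguments, so by step 2 of Algorithm 1 it has no argument in $R_\tau$. The factor for $\tau$ is therefore

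$$k_\tau(x_{S_\tau}\mid x_{\mathrm{pa}(\tau)})\;r_\tau\prod_{B\subseteq\tau}k_B$$

for a positive function $k_\tau$. Summing over $x_\tau$ shows that $k_\tau$ is a kernel. Multiplying over $\tau$ and summing over $x_M$ gives $q\prod_\tau r_\tau$ with a positive $q\in\mathcal Q(D)$. Part 1 of Proposition 1 completes the proof. ∎

*Proof of Lemma 2.* There are finitely many requirements in (a) and (b). Each holds if a suitable $2\times2$ minor is non-zero, and these minors are polynomials in the potentials. It is therefore enough to make such a minor non-zero for each requirement separately, and for this we may use potentials with zeros.

Join two nodes of $\tau\cap O$ if they lie in a common member of $\Delta_\tau$. The resulting graph is connected, since $\tau$ is connected and the neighbours of each block are joined to each other. To *copy along* a path of this graph means to put the factor $\mathbf 1\{x_v=x_{v'}\in\{0,1\}\}$ on each of its edges $vv'$. Unspecified factors are $1$.

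**Requirement (a).** Copy along a shortest path from $A'$ to $S_\tau\setminus A'$, with endpoints $s$ and $s'$. Its inner nodes lie in $R_\tau$. Hence $W_y$ is a positive multiple of $\mathbf 1\{x_s=x_{s'}\in\{0,1\}\}$, which has a non-zero minor.

**Requirement (b).** Let $y$ and $y'$ differ at $l\in Y_\tau$. Some $v\in\tau\cap O$ lies with $l$ in a member of $\Delta_\tau$: take an observed child of $l$ in $\tau$, or a neighbour of a block of $\tau$ that has parent $l$. Put a factor on $\{l,v\}$ that forces $x_v=0$ if $x_l=y_l$, and $x_v=1$ otherwise. Copy along a shortest path from $v$ to $S_\tau$, ending at $s$. Then $W_y$ and $W_{y'}$ are positive multiples of $\mathbf 1\{x_s=0\}$ and $\mathbf 1\{x_s=1\}$. ∎

*Proof of Lemma 3.* All varieties in this proof are complex.

**The polynomials $Z_y$ are irreducible.** Each $Z_y$ is homogeneous of degree one in each $\phi_e$. A non-trivial factorization would therefore split $E$ into non-empty sets $E_1,E_2$, and express the coefficient array as a product $f(\xi_{E_1})g(\xi_{E_2})$. The coefficient of $\prod_e\phi_e(\xi_e)$ is $W_y(x)>0$ if $\xi_e=x_{i(e)}$ for all $e$, and it is zero if there is no such $x$.

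Suppose that some node has ports in both $E_1$ and $E_2$. Take $x,x'$ that differ at this node, and read $\xi_{E_1}$ from $x$ and $\xi_{E_2}$ from $x'$. Both factors are non-zero but the coefficient is zero, a contradiction. Hence the split of $E$ comes from a split of $A$, which contradicts (a).

Thus $\mathcal H_y=\{Z_y=0\}$ is an irreducible hypersurface. By (b), these hypersurfaces are distinct.

**The residues span.** For $\phi\in\mathcal H_y$, the vector $w_y(\cdot\,;\phi)$ lies in the space $L_0$ of functions on $\mathcal X_A$ with sum zero. Suppose that $\sum_x\lambda(x)w_y(x;\phi)$ vanishes on $\mathcal H_y$. This polynomial is then divisible by $Z_y$, and by comparing degrees it equals $cZ_y$ for a constant $c$. Comparing coefficients gives $\lambda\equiv c$. Hence the vectors $w_y(\cdot\,;\phi)$, $\phi\in\mathcal H_y$, span $L_0$.

**Points in general position.** List pairs $(y^n,u^n)$, $n=1,\dots,N$, so that each pair $(y,u)$ occurs exactly $\dim L_0$ times. Put $T=\{0,\dots,N\}$, and let all entries of $\phi^0$ be $1$. We choose $\phi^n\in\mathcal H_{y^n}$, $1\le n\le N$, with the following properties, where $\phi(t)=(\phi_e^{t_e})_e$.

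- (i) For each $(y,u)$, the vectors $w_y(\cdot\,;\phi^n)$ with $(y^n,u^n)=(y,u)$ form a basis of $L_0$.
- (ii) The gradient of $Z_{y^n}$ at $\phi^n$ is non-zero.
- (iii) $Z_y(\phi(t))\ne0$, unless $t=(n,\dots,n)$ with $n\ge1$ and $y=y^n$.

These are finitely many Zariski open conditions on the irreducible variety $\prod_n\mathcal H_{y^n}$. It is therefore enough to satisfy each one separately.

Condition (i) can be met by the previous step, and (ii) by the irreducibility of $Z_{y^n}$. For constant $t$, condition (iii) can be met because $Z_y(\phi^0)>0$ and the hypersurfaces are distinct. For non-constant $t$ and each $n\geq1$, take $\phi_e^n\equiv1$ if $t_e=n$, and $\phi_e^n\equiv0$ otherwise. Every such $\phi^n$ has a zero port, so it lies in $\mathcal H_{y^n}$. Also $\phi(t)=\phi^0$, so $Z_y(\phi(t))>0$. The required points therefore exist.

**Passing to the limit.** By (i), there are $\gamma_n\in\mathbb C$ such that

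$$k(x\mid y,u)=K_y(x;\phi^0)+\sum_{n=1}^N\gamma_n\mathbf 1\{y=y^n,\ u=u^n\}\,w_y(x;\phi^n).\tag{3}$$

Put $b=|E|$ and choose $c_n$ with $c_n^b=\gamma_n$. The polynomial $Z_{y^n}$ is affine in each single coordinate. By (ii), we can change one coordinate of $\phi^n$ by a constant multiple of $\varepsilon^b$ to obtain $\phi^{n,\varepsilon}$ with $Z_{y^n}(\phi^{n,\varepsilon})=\varepsilon^b$. Put $\phi^{0,\varepsilon}=\phi^0$, and define

$$\nu_e^\varepsilon(n\mid u_e)=\varepsilon c_n\mathbf 1\{u_e=u_e^n\}\quad(n\ge1),\qquad \nu_e^\varepsilon(0\mid u_e)=1-\sum_{n\ge1}\nu_e^\varepsilon(n\mid u_e).$$

Property 1 holds by definition. Property 2 holds for small $\varepsilon$ by (iii) and the choice of $\phi^{n,\varepsilon}$.

In the sum in property 3, the term $t=(0,\dots,0)$ tends to $K_y(x;\phi^0)$. If $t=(n,\dots,n)$ with $n\ge1$ and $y=y^n$, the weight is $\varepsilon^b\gamma_n\mathbf 1\{u=u^n\}$ and the denominator is $\varepsilon^b$. This term tends to the $n$th summand of (3). Every other term has weight $O(\varepsilon)$ and, by (iii), a denominator bounded away from zero. Hence the limit is (3). ∎

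*Proof of Theorem 1.* Let $F$ be an equality constraint of $\mathcal P(G;M)$. In view of Proposition 3, the first claim follows if $F$ vanishes on $\mathcal N(G;M)$.

Fix $q\in\mathcal Q(D)$. It is represented by finite variables $u_B$ for the blocks, kernels $k_B$ for these variables, and kernels $k_\tau$ for the sets $S_\tau$, each given its parents in $D$. Fix also positive functions $\Psi_\tau$, with $(W_y)$ indecomposable whenever $S_\tau\neq\varnothing$. We show that $F(q\prod_\tau r_\tau)=0$.

**Ports.** Suppose that $S_\tau\ne\varnothing$. Let $E_\tau$ consist of the pairs $e=(h,i)$, with $h\in\mathrm{pa}(\tau)\cap M$ and $i\in S_\tau$, such that $h\rightarrow i$ or $\{h,i\}\subseteq\mathrm{bd}(B)$ for a block $B$ of $\tau$. Put $i(e)=i$, and say that $e$ *starts* in the block containing $h$.

Every node of $S_\tau$ occurs in a port by definition. Every hidden parent of $\tau$ occurs in one too, since each block of $\tau$ has an observed neighbour. Let the input $u_e$ be the variable of the block in which $e$ starts. By selecting one port for each parent block, we regard $k_\tau$ as a kernel given $y$ and $(u_e)_{e\in E_\tau}$. Apply Lemma 3 to this kernel. If $S_\tau=\varnothing$, put $E_\tau=\varnothing$.

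**Hidden state spaces.** Let $z_B$ consist of $u_B$ and the indices $t_e$ of all ports starting in $B$. Proceeding in the order of the components, give every node of $B$ the states $(z_B,\omega)$ with $\omega\in\mathcal X_{\mathrm{bd}(B)}$.

On each line within $B$, put the indicator that its endpoints have equal states. On each edge between $B$ and a node $v\in\mathrm{bd}(B)$, put the indicator that $\omega_v=x_v$. Since $B$ is connected, these indicators leave exactly one configuration of $B$ for each $z_B$ and $x_{\mathrm{bd}(B)}$. A potential on a single node of $B$ can now supply any function of $(z_B,x_{\mathrm{bd}(B)})$.

**Potentials.** Put

$$\kappa_B=k_B\prod_{e\text{ starting in }B}\nu_e^\varepsilon(t_e\mid u_B).$$

In $k_B$, the variable of each parent block is read from one chosen node of that block in $\mathrm{bd}(B)$. Then $\sum_{z_B}\kappa_B=1$ for every $x_{\mathrm{bd}(B)}$. Apart from the indicators, assign to $\tau$ the product

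$$\Psi_\tau\prod_{e\in E_\tau}\phi_e^{t_e,\varepsilon}(x_{i(e)})\prod_{B\subseteq\tau}\kappa_B,\tag{4}$$

where for $e=(h,i)$ the index $t_e$ is read from $x_h$. Each factor, including each factor of $\Psi_\tau$, is a function either of $x_a$ for some $a\in\mathcal C_\tau$, or of $(z_B,x_{\mathrm{bd}(B)})$ for a block of $\tau$. Hence (4) is realized by complex potentials for $G$.

If $S_\tau\ne\varnothing$, the normalizing constant is $Z_y(\phi^\varepsilon(t))$, which is non-zero for every configuration of the parents. After normalization, (4) becomes

$$K_y(x_{S_\tau};\phi^\varepsilon(t))\;r_\tau\prod_{B\subseteq\tau}\kappa_B.$$

If $S_\tau=\varnothing$, the normalizing constant is positive and the same formula holds without $K_y$.

**The limit.** Multiply over the components and sum over the hidden states. Each $t_e$ occurs in just one weight $\nu_e^\varepsilon$ and one factor $K_y$. The resulting array is therefore

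$$\Big(\prod_\tau r_\tau\Big)\sum_{(u_B)}\ \prod_Bk_B\prod_{\tau:S_\tau\ne\varnothing}\Big[\sum_tK_y(x_{S_\tau};\phi^\varepsilon(t))\prod_{e\in E_\tau}\nu_e^\varepsilon(t_e\mid u_e)\Big].$$

By Lemma 1, $F$ vanishes at this array. By Lemma 3, each bracket tends to $k_\tau$. Hence $F(q\prod_\tau r_\tau)=0$.

By Lemma 2 and continuity, this identity holds for all $r_\tau\in\mathcal R_\tau$. For fixed $(r_\tau)$ it is a polynomial identity in $q\in\mathcal Q(D)$, so by Proposition 1 it extends to $\mathcal Q_+^{\rm n}(D)$. This proves the first claim.

**Dimension.** Let $\mathcal P_k$ be the set of margins obtained with $k$ states at every hidden node. It is a rational image of an orthant, so it is semialgebraic and has an irreducible Zariski closure. Splitting states shows that $\mathcal P_k\subseteq\mathcal P_{k+1}$, and that the union of these sets is $\mathcal P(G;M)$.

A strict inclusion of irreducible varieties increases dimension, so the closures are eventually constant. By the first claim, the closure of some $\mathcal P_k$ contains $\mathcal N(G;M)$. A semialgebraic set has the dimension of its Zariski closure [4]. Thus $\mathcal P_k$ contains a cell of dimension $d(G;M)$, which is open in $\mathcal N(G;M)$ by invariance of domain. ∎

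*Proof of Lemma 4.* By (1), the margins of $G_0$ are exactly the distributions $p\,q\,r$ in which $q$ is a finite mixture of kernels $q_\phi$ with $\phi>0$, and $r$ and $W$ come from the same $\psi,\chi$.

Suppose that $\psi',\chi'$ give the same $r$. Then $W'_y(x)/W_y(x)=\psi'(x,w)\chi'(w,y)/(\psi(x,w)\chi(w,y))$ for every $w$. Fixing $w$ shows that this ratio has the form $\alpha(x)\beta(y)$. The factor $\alpha$ is absorbed in $\phi$, and $\beta$ cancels from $q_\phi$. The set of mixtures therefore depends only on $r$. Finally, $q_\phi$ is unchanged by scaling $\phi$ and is continuous on the closed simplex, so taking closures gives the result. ∎

*Proof of Lemma 5.* Write $C=\pi(P)$, where $\pi$ is affine and $P=\{\xi:L(\xi)\succeq0\}$. Restrict to the affine hull of $P$ and remove the common null space of the matrices $L(\xi)$. We may then assume that $L$ is positive definite at some point. By semidefinite duality, every affine $\ell\ge0$ on $C$ satisfies

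$$\ell(\pi\xi)=\operatorname{tr}(\Lambda L(\xi))+c$$

for some $\Lambda\succeq0$ and $c\ge0$.

Choose $\xi(s)\in P$ semialgebraically with $\pi\xi(s)=q_s$. The map $s\mapsto L(\xi(s))^{1/2}$ is semialgebraic, so it is analytic on some disc $\Omega$ [4]. Let $\mathcal U$ be spanned by its entries and the constant $1$. Then $\ell(q_s)$ equals $c$ plus the sum of the squared entries of $\Lambda^{1/2}L(\xi(s))^{1/2}$. ∎

*Proof of Theorem 2.* **Part 1.** We first show that $C(r)$ is the convex hull of those $q_\phi$ for which $\phi$ has at most two non-zero entries. This is immediate if $i$ is binary. If $j$ is binary, fix $\phi$ and consider the polytope

$$\Big\{\phi'\ge0:\ \sum_x\phi'(x)\psi(x,w)=\sum_x\phi(x)\psi(x,w)\ \text{ for }w=0,1\Big\}.$$

Every $\langle\phi',W_y\rangle$ is constant on it, so $q_{\phi'}$ is linear on it. Its vertices have at most two non-zero entries, which proves the claim.

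Hence $C(r)$ is the convex hull of a compact semialgebraic set of dimension at most one. Every such convex hull is a spectrahedral shadow [18].

**Part 2: the potentials.** Let $i$ and $j$ have three states, and let the states of $l$ be the $28$ points $y\in\mathbb Z_{\ge0}^2$ with $|y|=y_1+y_2\le6$. For small $\delta>0$, put

$$W_y=(1-\delta y_1,\ 1-\delta y_2,\ 1).$$

Let $\psi$ have diagonal entries $2$ and all other entries $1$, and put $\chi(\cdot,y)=\psi^{-1}W_y$. All entries of $\chi$ tend to $1/4$ as $\delta\to0$, so $\chi$ is positive for small $\delta$.

For $s$ in the triangle $\Sigma=\{s\in\mathbb R_{\ge0}^2:s_1+s_2\le1\}$, put $\phi_s=(s_1,s_2,1-s_1-s_2)$ and $q_s=q_{\phi_s}$. The functions

$$g_y(s)=\sum_x\frac{q_s(x\mid y)}{W_y(x)}=\frac1{\langle\phi_s,W_y\rangle}=\sum_{n\ge0}\delta^n\langle y,s\rangle^n$$

are linear functions of $q_s$. Let $\mathcal G$ be their span.

**Approximating polynomials.** For a multi-index $\alpha$ with $|\alpha|\le6$, put

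$$h_\alpha=\frac1{|\alpha|!\,\delta^{|\alpha|}}\sum_{y\le\alpha}(-1)^{|\alpha|-|y|}\binom{\alpha_1}{y_1}\binom{\alpha_2}{y_2}g_y\in\mathcal G.$$

This finite difference in $y$ annihilates $\langle y,s\rangle^n$ for $n<|\alpha|$, and it sends $\langle y,s\rangle^{|\alpha|}$ to $|\alpha|!\,s^\alpha$. Hence

$$\eta:=\max_\alpha\|h_\alpha-s^\alpha\|_{C^7(\Sigma)}=O(\delta).$$

Let $\Theta$ be the linear map with $\Theta s^\alpha=h_\alpha$, defined on polynomials of degree at most six. Let $J_a$ take the Taylor polynomial of degree six at $a\in\Sigma$. Then $J_a\Theta=\mathrm{id}+O(\eta)$ uniformly in $a$. For small $\eta$, it therefore has a uniformly bounded inverse.

**Non-negative functions in $\mathcal G$.** Fix a positive definite ternary sextic form $H$ that is not a sum of squares. One is obtained by adding a small positive multiple of $(v_0^2+v_1^2+v_2^2)^3$ to the Motzkin form, because the cone of sums of squares is closed. For $a\in\Sigma$ and $0<\varepsilon\le1$, put

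$$f_{a,\varepsilon}(s)=H(\varepsilon,s-a),\qquad g_{a,\varepsilon}=\Theta(J_a\Theta)^{-1}f_{a,\varepsilon}\in\mathcal G.$$

The Taylor polynomial of $g_{a,\varepsilon}$ at $a$ is $f_{a,\varepsilon}$, and its seventh derivatives are $O(\eta)$. Thus, on $\Sigma$,

$$f_{a,\varepsilon}(s)\ge c_1\|s-a\|^6,\qquad |g_{a,\varepsilon}(s)-f_{a,\varepsilon}(s)|\le c_2\,\eta\,\|s-a\|^7,\tag{5}$$

where $c_1,c_2>0$ do not depend on $a$, $\varepsilon$ or small $\eta$. Fix $\delta$ so small that these estimates hold and $\sqrt2\,c_2\eta<c_1$. Every $g_{a,\varepsilon}$ is then non-negative on $\Sigma$. By Lemma 4, it has the form $\ell(q_s)$ for a linear $\ell\ge0$ on $C(r)$.

**The contradiction.** This step adapts the rescaling argument of [19]. Suppose that $C(r)$ is a spectrahedral shadow. Apply Lemma 5 on the interior of $\Sigma$, and fix $a\in\Omega$.

Choose a basis $b_1,\dots,b_N$ of $\mathcal U$ adapted to the filtration by order of vanishing at $a$. The lowest homogeneous Taylor terms $p_1,\dots,p_N$ of its members, of degrees $d_1,\dots,d_N$, are linearly independent. As $\varepsilon\to0$, the vector

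$$b^\varepsilon(v)=\big(\varepsilon^{-d_n}b_n(a+\varepsilon v)\big)_{n\le N}$$

tends uniformly on the unit disc to $\mathbf p(v)=(p_n(v))_{n\le N}$. By Lemma 5, there are matrices $Q_\varepsilon\succeq0$ with

$$\varepsilon^{-6}g_{a,\varepsilon}(a+\varepsilon v)=b^\varepsilon(v)^{\mathsf T}Q_\varepsilon\,b^\varepsilon(v).$$

By (5), the left side tends uniformly to $H(1,v)$. Integrate both sides over the disc. The Gram matrices of the $b^\varepsilon$ tend to the positive definite Gram matrix of $\mathbf p$, so the $Q_\varepsilon$ are bounded. A convergent subsequence gives

$$H(1,v)=\mathbf p(v)^{\mathsf T}Q\,\mathbf p(v),\qquad Q\succeq0.$$

Thus $H(1,v)$ is a sum of squares of polynomials, necessarily of degree at most three. Homogenizing contradicts the choice of $H$.

**Openness and larger state spaces.** Keep $\delta$ fixed and perturb $\psi$ and $\chi$. The functions $g_y=1/\langle\phi_s,W_y\rangle$ remain linear in $q_s$, and they vary continuously in $C^7(\Sigma)$. The argument used only that $\eta$ is small, so it holds on a neighbourhood of the chosen potentials. In logarithmic coordinates the map from potentials to $r$ is a linear surjection, so the image of this neighbourhood is open.

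For larger state spaces, duplicate states of $i$, $j$ and $l$, dividing $\chi$ equally among the copies of each state of $j$. Summing over the copies of states of $i$, and discarding the extra states of $l$, maps the new slice linearly onto the old one. Hence the new slice is not a spectrahedral shadow either. ∎
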